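# The Limits of Learning Polynomial Threshold Functions with Nasty Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Kane and Stewart showed that degree-$d$ polynomial threshold functions (PTFs) on $\mathbb R^n$ can be learned with nasty noise of rate $\epsilon$, in time $\mathrm{poly}(n^d,1/\epsilon)$, to error roughly $\epsilon^{1/(d+1)}$. We study how far this can be improved.

Under the Gaussian distribution, we show that the cost of tolerating noise rate $\epsilon$ is
$$n^{\Theta\left(d+d^2/\log(1/\epsilon)\right)},$$
up to factors independent of $n$. The lower bound holds for statistical query (SQ) algorithms, even for weak learning with label noise. The upper bound is an algorithm with error $O(\epsilon^{1/3})$ under nasty noise. It rests on a sharp structural result: for $m\ge d$, every degree-$d$ PTF has Hermite weight $2^{-O(1+d^2/m)}$ up to degree $m$.

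We also consider the wider class of distributions covered by the original analysis, namely those under which polynomials are concentrated and anticoncentrated. There, error $\epsilon^{\Theta(1/d)}$ is optimal for SQ algorithms of complexity $\mathrm{poly}(n^d,1/\epsilon)$, even when $d$ is fixed and $\epsilon\to0$.

## 1 Introduction

### 1.1 Background and Motivation

A degree-$d$ PTF is a function $\mathrm{sign}(p(x))$, where $p$ is a real polynomial of degree at most $d$. From clean examples, linear programming learns such functions in time $n^{O(d)}$. Diakonikolas, Kane and Stewart [DKS18] kept this running time when an adversary corrupts an $\epsilon$-fraction of the examples. Their algorithm estimates the degree-$d$ Chow parameters of the target and fits a PTF to them. Under Gaussian inputs, or log-concave inputs with known moments, its error is $\tilde O(d^2\epsilon^{1/(d+1)})$.

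This guarantee has two weaknesses. It is vacuous unless $\epsilon\le d^{-\Omega(d)}$, and it decays slowly as $\epsilon\to0$. Polynomial regression tolerates a constant noise rate under the Gaussian, but takes time $n^{O(d^2)}$. We ask:

> *How much noise can be tolerated in a given running time, and is the exponent $1/d$ necessary?*

**Overview of Our Results.** We answer the first question for Gaussian inputs, up to constants in the exponent. For $d\lesssim m\lesssim d^2$, time $n^{\Theta(m)}$ corresponds to noise rate $2^{-\Theta(d^2/m)}$. Thus the noise tolerance of [DKS18] can be raised to $2^{-\Theta(d)}$ in time $n^{O(d)}$, and SQ algorithms can go no further. For the second question, we show that SQ algorithms cannot improve the order of the exponent under the assumptions that the proof in [DKS18] uses.

### 1.2 Noise Models

In the *nasty noise* model [BEK02], examples $(x,f(x))$ are drawn with $x\sim D$. An adversary inspects them and replaces an $\epsilon$-fraction arbitrarily. The error of a hypothesis $h$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$.

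Our lower bounds are in the SQ model [Kea98]. A query is a function $q(x,y)\in[-1,1]$, and the oracle returns its expectation to within a tolerance $\tau$. An algorithm has *complexity* $N$ if it makes at most $N$ queries of tolerance at least $1/N$.

The hard instances use only *label noise*: $x\sim D$ and $\Pr[y\neq f(x)]\le\epsilon$. A nasty adversary with budget $2\epsilon$ can simulate this on a large sample with high probability.

### 1.3 Previous Work

For Gaussian inputs, [DKK+24] obtained error $O_{c,d}(\epsilon^{1-c})$ for every $c>0$, with $n^{O(d)}$ dependence on the dimension. The hidden function of $d$ decides which noise rates this tolerates. At the other extreme, Kane's noise sensitivity bound [Kan11] gives constant error at a constant noise rate in time $n^{O(d^2)}$. This holds for label noise by [KKMS08] and for nasty noise by [KSTV25].

Known lower bounds for Gaussian PTFs [DKPZ21, Tie23] concern error $\mathrm{opt}+\alpha$. They show that an exponent of order $d^2$ is needed when $\mathrm{opt}$ is a constant, and do not address small noise rates. Lower bounds at small noise rates were proved for other classes through approximate resilience [DFT+15, HSSV22].

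Two lower bounds on the low-degree Hermite weight of a PTF were known. The argument of Gotsman and Linial [GL94] gives weight $2^{-O(d)}$ up to degree $d$, and [Kan11] gives constant weight up to degree $O(d^2)$. We know of no earlier tight bound in between.

### 1.4 Preliminaries

Norms and expectations refer to $N(0,I)$ unless stated otherwise. We write $C_d$ for constants that depend only on $d$ and may change from line to line.

Let $h_\beta$ be the orthonormal Hermite polynomials, $\mathcal H_j$ the span of those of degree $j$, and $\Pi_j$ the projection onto $\mathcal H_j$. The *weight* $W^{\le m}[f]=\sum_{j\le m}\|\Pi_jf\|_2^2$ is the squared length of the degree-$m$ Chow parameters of $f$. If $Z,Z'$ are standard Gaussians with correlation $\rho$, then $\mathbf E[h_i(Z)h_j(Z')]=\rho^j\mathbf 1[i=j]$.

**Fact 1.1** ([O'D14, CW01]). *Let $p,p'$ be nonzero polynomials of degrees at most $d,d'$.*

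1. *(Hypercontractivity) $\|pp'\|_2\le3^{(d+d')/2}\|p\|_2\|p'\|_2$ and $\|p\|_2\le3^d\|p\|_1$. Also, $\Pr[|p|\ge T\|p\|_2]\le C_d\exp(-T^{2/d}/C_d)$.*
2. *$\|\partial_up\|_2\le\sqrt d\,|u|\,\|p\|_2$ for every vector $u$.*
3. *(Carbery–Wright) Under any log-concave density, $\Pr[|p|\le s\|p\|_2]=O(d\,s^{1/d})$.*

### 1.5 Our Results

**Theorem 1.2 (Gaussian Lower Bound).** *Let $0<\epsilon<1/2$, let $n$ be sufficiently large in terms of $d$, and put*
$$M=\max\Big\{d,\ \frac{d^2}{12\ln(4/\epsilon)}\Big\}.$$
*Consider an SQ algorithm that makes at most $2^{\sqrt n/4}$ queries of tolerance at least $2n^{-M/8}$. For some degree-$d$ PTF under $N(0,I)$ with label noise of rate $\epsilon$, its error is at least $1/2-\epsilon-n^{-M/8}$ with probability at least $2/3$.*

For example, suppose that an SQ algorithm of complexity $C(d,\epsilon)n^{td}$ guarantees error $A(d)\epsilon^\alpha$, where $\alpha\le1$. Taking $\epsilon=4e^{-d/(100t)}$ shows that $A(d)\ge e^{\alpha d/(100t)}/10$ for large $d$. So a guarantee of the form in [DKK+24] must hide a factor $2^{\Omega(d)}$. With a $\mathrm{poly}(d)$ prefactor, as in [DKS18], the exponent $\alpha$ must be $O(\log d/d)$.

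The exponent $M$ has the right order at every noise rate.

**Theorem 1.3 (Matching Algorithm).** *For every $d$ and $0<\epsilon<1/2$, there is an algorithm that learns degree-$d$ PTFs under $N(0,I)$, with nasty noise of rate $\epsilon$, to error $O(\epsilon^{1/3})$ with probability $9/10$. It uses*
$$C(d,\epsilon)\cdot n^{O(d+d^2/\log(1/\epsilon))}$$
*samples and time. Both $O(\cdot)$'s hide absolute constants.*

The hypothesis is improper. The factor $C(d,\epsilon)$ comes from a compactness argument and is not explicit. The main ingredient is the following structural result.

**Theorem 1.4 (Low-Degree Weight of PTFs).** *Let $m\ge d$. Every degree-$d$ PTF $f$, in any dimension, has $W^{\le m}[f]\ge2^{-O(1+d^2/m)}$. Some degree-$d$ PTF has $W^{\le m}[f]\le16e^{-d^2/(13m)}$.*

Our last result concerns fixed $d$ and $\epsilon\to0$. Call $D$ *$(d,C)$-tame* if every polynomial $p$ of degree at most $d$ with $\mathbf E_D[p^2]=1$ satisfies
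$$\Pr_D[|p|\ge T]\le Ce^{-T^{2/d}/C},\qquad \Pr_D[|p|\le s]\le Cs^{1/d}\qquad\text{for all }T,s>0 .$$
These are the bounds that hold for the Gaussian. Together with knowledge of the moments, they are all that the proof in [DKS18] needs to reach error $\tilde O_{d,C}(\epsilon^{1/(d+1)})$.

**Theorem 1.5 (Optimality of the Exponent).** *For every $t\ge1$ there is $c_t>0$ with the following property. For every $d\ge8$, there are arbitrarily small $\epsilon$, each with an explicit $(d,C_d)$-tame distribution $D$ on some $\mathbb R^n$, such that every SQ algorithm of complexity $(n^d/\epsilon)^t$ has error at least $\epsilon^{c_t/d}$ on some degree-$d$ PTF with label noise of rate $\epsilon$. This holds with probability at least $2/3$, even if the algorithm knows $D$.*

Hence the improvement in [DKK+24] has no SQ analogue for tame distributions. Our $D$ is not log-concave, and we leave that case open. The instances of Theorem 1.5 are built from parities, so their hardness is specific to the SQ model, which excludes Gaussian elimination.

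### 1.6 Our Techniques

**The Gaussian lower bound.** A square wave of frequency $\omega$ is nearly orthogonal to polynomials of degree well below $\omega^2$. A degree-$d$ PTF can follow it on an interval of length about $d/\omega$, and the Gaussian tail outside that interval is charged to the noise. Truncated periodic labels appear in the hardness results of [DK22, NT22, Tie23], and hidden directions in [DKS17, DKPZ21]. Theorem 1.2 is a short adaptation of these ideas. The harder task is to show that no construction, in any dimension, does better.

**The structural result.** Kane [Kan11] restricts a PTF to a random circle and counts sign changes. We restrict it to a random sphere of dimension $k\approx d^2/m$. There we multiply the defining polynomial $P$ by the reciprocal of the Christoffel function of the weight $|P|$. This preserves the sign, triples the degree, and makes the $L_\infty$ and $L_1$ norms agree to within $3^k$. So the restriction has weight $3^{-k}$ on spherical harmonics of degree at most $3d$. Hermite components of degree above $m$ cannot supply that much.

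**The algorithm.** We repeatedly estimate Chow parameters weighted by functions of the polynomials found so far. Related iterations appear in [DKK+24, DIKZ25, DKM+26]. To apply the structural result in every round, we use regularity for Gaussian polynomials [DS14], in the ultraproduct form of Jones [Jon26].

**Tame distributions.** We plant a parity problem on a set of small mass $\eta$. Parity is approximated by a PTF as in [ABFR94], which we make insensitive to perturbations by Sherstov's power series method [She13]. The approximation fails with probability only $\eta^{\Omega(d)}$. The perturbation and the remaining mass make the distribution tame.

### 1.7 Organization

Sections 2, 3, 4 and 5 prove Theorems 1.2, 1.4, 1.3 and 1.5, respectively.

## 2 Lower Bound under the Gaussian Distribution

Both lower bounds use the standard correlation argument of [BFJ+94].

**Lemma 2.1.** *Let $g_1,\dots,g_K$ be vectors of norm at most $1$ with $|\langle g_i,g_j\rangle|\le\tau^2/2$ for $i\ne j$. Let $\mathcal D_0,\dots,\mathcal D_K$ be distributions on labeled examples, and let $0<\eta\le1$. Suppose that for each query $q$ there is a vector $\phi_q$ of norm at most $1$ with*
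$$\mathbf E_{\mathcal D_i}[q]-\mathbf E_{\mathcal D_0}[q]=\eta\langle\phi_q,g_i\rangle\quad\text{for all }i\ge1 .$$
*Then for any algorithm making $Q$ queries of tolerance at least $\tau$, there are an index $i$ and a valid oracle for $\mathcal D_i$ such that the output $h$ satisfies*
$$\big|\mathbf E_{\mathcal D_i}[yh(x)]-\mathbf E_{\mathcal D_0}[yh(x)]\big|\le\eta\tau$$
*with probability at least $1-2(Q+1)/(\tau^2K)$.*

*Proof.* Suppose that $K'$ indices have $|\langle\phi_q,g_i\rangle|>\tau$. Summing these $g_i$ with suitable signs gives $K'\tau\le(K'+K'^2\tau^2/2)^{1/2}$. Hence $K'\le2/\tau^2$.

Let the oracle answer $\mathbf E_{\mathcal D_0}[q]$ whenever this is valid. Fix the algorithm's coins and run it with the answers of $\mathcal D_0$. Its queries, together with $yh(x)$, exclude at most $2(Q+1)/\tau^2$ indices. For all other indices this is the actual run, and the conclusion holds. Now average over the coins and $i$. ∎

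The next lemma gives the one-dimensional instance.

**Lemma 2.2.** *With $M$ as in Theorem 1.2, there are a degree-$d$ PTF $f$ on $\mathbb R$ and a function $g:\mathbb R\to[-1,1]$ such that $\|f-g\|_1\le2\epsilon$ and $g$ is orthogonal to all polynomials of degree less than $M$.*

*Proof.* Put $L=\ln(4/\epsilon)$. If $d\le12L$, then $M=d$. By the Hobby–Rice theorem [HR65], any $d$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $d$ sign changes. Apply it to $1,x,\dots,x^{d-1}$, after changing variables by the Gaussian distribution function. Take $f=g$ to be the result.

Now let $d>12L$. Put $\omega=d/\sqrt L$, $m=\lfloor\omega^2/12\rfloor=\lfloor M\rfloor$, and
$$s(x)=\mathrm{sign}(\sin\omega x)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin(j\omega x)}j .$$
The Hermite coefficients of $e^{i\lambda x}$ are $e^{-\lambda^2/2}(i\lambda)^l/\sqrt{l!}$. Its weight up to degree $m$ is therefore
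$$e^{-\lambda^2}\sum_{l\le m}\frac{\lambda^{2l}}{l!}\le2^me^{-\lambda^2}\sum_{l\ge0}\frac{(\lambda^2/2)^l}{l!}=2^me^{-\lambda^2/2}.$$
The triangle inequality gives $W^{\le m}[s]^{1/2}\le2\cdot2^{m/2}e^{-\omega^2/4}$. By hypercontractivity, every polynomial $P$ of degree at most $m$ satisfies
$$|\mathbf E[sP]|\le2(3\sqrt2)^me^{-\omega^2/4}\|P\|_1\le\delta\|P\|_1,\qquad\delta:=2e^{-\omega^2/8}\le e^{-L}.$$
By Hahn–Banach, there is $r$ with $\|r\|_\infty\le\delta$ and $\mathbf E[rP]=\mathbf E[sP]$ for all such $P$. Then $g=(s-r)/(1+\delta)$ is bounded by $1$, has the required orthogonality, and satisfies $|g-s|\le2\delta$.

Let $f$ be the sign of a polynomial whose roots are $d$ multiples of $\pi/\omega$ closest to $0$. With the right overall sign, $f=s$ almost everywhere on $|x|<\pi d/(2\omega)=\pi\sqrt L/2$. The complement has probability at most $2e^{-\pi^2L/8}\le2e^{-L}$. Hence $\|f-g\|_1\le6e^{-L}\le2\epsilon$. ∎

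*Proof of Theorem 1.2.* Two random unit vectors have $|u\cdot v|>n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$. So there are $K=\lfloor e^{\sqrt n/4}\rfloor$ unit vectors $v_i$ with $|v_i\cdot v_j|\le n^{-1/4}$ for $i\neq j$.

The $i$-th target is $f(v_i\cdot x)$. Under $\mathcal D_i$, let $x\sim N(0,I)$ and $\mathbf E[y\mid x]=g_i(x):=g(v_i\cdot x)$. The noise rate is $\|f-g\|_1/2\le\epsilon$. Under $\mathcal D_0$, the label is an independent uniform sign.

For $i\ne j$, the Hermite expansion gives $|\langle g_i,g_j\rangle|\le|v_i\cdot v_j|^M\le n^{-M/4}$. Apply Lemma 2.1 with $\eta=1$, $\tau=2n^{-M/8}$ and $\phi_q(x)=(q(x,1)-q(x,-1))/2$. For large $n$, with probability at least $2/3$ we have $\Pr[h(x)\ne y]\ge1/2-\tau/2$. Subtracting the noise rate completes the proof. ∎

## 3 The Low-Degree Chow Parameters of PTFs

We prove a version of Theorem 1.4 for *graded* variables, which Section 4 needs. Give each of finitely many independent standard Gaussians $Z_i$ a positive integer grade $w_i$. The monomial $Z^\beta$ and the polynomial $h_\beta$ have graded degree $\sum_iw_i\beta_i$. Let $W_j$ be the sum of $\mathbf E[fh_\beta]^2$ over $\beta$ of graded degree $j$.

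**Proposition 3.1.** *Let $f=\mathrm{sign}(p)$, where $p$ has graded degree at most $d$, and let $v=\mathbf{Var}[f]$. Let $k\ge2$ be even, $\kappa=3^{-k}$, and $m\ge\max\{d,C_0d^2/k\}$, where $C_0=3\cdot10^6$. Then*
$$\sum_{j=1}^mW_j\ \ge\ \frac{\kappa v^2}4-\frac{\kappa^3}8 .$$

Equip the sphere $S^k\subset\mathbb R^{k+1}$ with its uniform probability measure. The restrictions of polynomials of degree at most $D$ form a space $\mathcal P_D$ of dimension
$$N_D=\binom{D+k}k+\binom{D+k-1}k .$$
Comparing the binomial coefficients factor by factor gives $N_{3d}\le3^kN_d$.

Let $\mathcal K(a,b)$ be the kernel of the orthogonal projection $\Pi$ onto $\mathcal P_{3d}$. Rotation invariance gives $\mathcal K(a,a)=N_{3d}$, so $|\mathcal K|\le N_{3d}$ by Cauchy–Schwarz. This yields the Nikolskii inequality
$$\|R\|_\infty\le N_{3d}\|R\|_1\qquad(R\in\mathcal P_{3d}).\tag{1}$$

**Lemma 3.2.** *For every nonzero $P\in\mathcal P_d$ there is $R\in\mathcal P_{3d}$ with $RP\ge0$, $\|R\|_1=N_d$ and $\|R\|_\infty\le N_{3d}$.*

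*Proof.* The function $P$ is nonzero almost everywhere. So $\mathcal P_d$ has a basis $Q_1,\dots,Q_{N_d}$ that is orthonormal for the inner product $\int|P|QQ'$. Put $R=P\sum_iQ_i^2$. The first two properties are immediate.

Fix $a\in S^k$, and let $Q=\sum_ic_iQ_i$, where $c$ is the unit vector proportional to $(Q_i(a))_i$. Then $\|PQ^2\|_1=1$ and $R(a)=P(a)Q(a)^2$. Applying (1) to $PQ^2$ gives $|R(a)|\le N_{3d}$. ∎

*Proof of Proposition 3.1.* We may assume $p\ne0$. Let $\mu=\mathbf E[f]$, so that $1-|\mu|\ge v/2$.

If $k\ge2d$, then
$$\mathbf E[(f-\mu)p]\ge(1-|\mu|)\|p\|_1\ge\tfrac v2\,3^{-d}\|p\|_2 .$$
Hence $\sum_{j=1}^dW_j\ge9^{-d}v^2/4\ge\kappa v^2/4$. From now on, assume $k<2d$.

Let the $G_i$ be independent tensors of order $w_i$ over $\mathbb R^{k+1}$, with independent standard Gaussian entries. For $a\in S^k$, define $Z_i(a)=\langle G_i,a^{\otimes w_i}\rangle$. Each $Z(a)$ is a standard Gaussian vector, and $\mathbf E[Z_i(a)Z_i(b)]=(a\cdot b)^{w_i}$. Therefore $F(a)=f(Z(a))-\mu$ satisfies
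$$\mathbf E[F(a)F(b)]=\sum_{j\ge1}W_j\,(a\cdot b)^j .$$

We first bound $\|\Pi F\|_2$ from below. Almost surely, $P(a)=p(Z(a))$ is a nonzero element of $\mathcal P_d$. For $R$ from Lemma 3.2, we have $\langle F,R\rangle\ge(1-|\mu|)N_d$ and $\|R\|_2^2\le N_dN_{3d}$. Thus
$$\|\Pi F\|_2^2\ge\frac{v^2}4\cdot\frac{N_d}{N_{3d}}\ge\frac{\kappa v^2}4 .\tag{2}$$

On the other hand,
$$\mathbf E\|\Pi F\|_2^2=\sum_{j\ge1}W_j\pi_j,\qquad\text{where }\ \pi_j=\iint\mathcal K(a,b)(a\cdot b)^j\,da\,db .$$
The number $\pi_j$ equals $\mathbf E\|\Pi F_j\|_2^2$ for the field $F_j(a)=\langle G,a^{\otimes j}\rangle$, so $\pi_j\le1$. For $j>m$ we use $\pi_j\le N_{3d}\int|a_1|^m\,da$. Since $a_1^2$ has the $\mathrm{Beta}(1/2,k/2)$ distribution,
$$\int|a_1|^m\,da=\prod_{i=0}^{k/2-1}\frac{2i+1}{m+2i+1}\le\Big(\frac km\Big)^{k/2}.$$
Also $N_{3d}\le2(5ed/k)^k$. So for $j>m$,
$$\pi_j\le2\Big(\frac{5ed}{\sqrt{km}}\Big)^k\le2\cdot108^{-k}\le\frac{\kappa^3}8 .$$
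Hence $\mathbf E\|\Pi F\|_2^2\le\sum_{j=1}^mW_j+\kappa^3/8$. Comparing with (2) completes the proof. ∎

*Proof of Theorem 1.4.* Take all grades equal to $1$, and let $k$ be the least even integer with $k\ge C_0d^2/m$. If $v\ge1/2$, Proposition 3.1 gives $W^{\le m}[f]\ge3^{-k}/32$. Otherwise $W^{\le m}[f]\ge\mathbf E[f]^2\ge1/2$.

For the example, put $\epsilon=4e^{-d^2/(13m)}$. The claim is trivial if $\epsilon\ge1/2$. Otherwise Lemma 2.2 applies with $M>m$, and $W^{\le m}[f]\le\|f-g\|_2^2\le4\epsilon$. ∎

## 4 Robust Learning of PTFs with the Optimal Exponent

In this section we prove Theorem 1.3. The examples are used only through robust mean estimation.

**Fact 4.1** ([DKP20]). *Let $\epsilon$ be below a small constant, and consider a distribution on $\mathbb R^N$ with covariance $\preceq4I$. With probability $1-\gamma$, a sample of size $\mathrm{poly}(N/\epsilon)\log(2/\gamma)$ has the following property. Given any $\epsilon$-corruption of it, a polynomial-time algorithm returns the mean to Euclidean error $O(\sqrt\epsilon)$.*

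Let $C_1$ be a large absolute constant. We may assume that $\epsilon$ is small. Let $k$ be the largest even integer with $27^{-k}\ge64C_1\epsilon$, and put
$$\kappa=3^{-k},\qquad\delta=\frac{\kappa^3}{64},\qquad m=\max\Big\{d,\Big\lceil \frac{C_0d^2}k\Big\rceil\Big\},\qquad\psi(v)=v-\frac{\kappa v^2}4+\frac{\kappa^3}8 .$$
Then $\kappa=\Theta(\epsilon^{1/3})$ and $m=O(d+d^2/\log(1/\epsilon))$. The function $\psi$ is increasing and concave on $[0,1]$. Proposition 3.1 says that $\sum_{j>m}W_j\le\psi(v)$.

### 4.1 The Algorithm

A polynomial $g$ has *complexity $B$* if it is given as $H(u)$, with $u$ and $H$ as follows. The list $u=(u_{ij})_{i\le B,\,1\le j\le m}$ has $u_{ij}\in\mathcal H_j$ and $\|u_{ij}\|_2\le1$. The degree of the polynomial $H$ and the absolute values of its coefficients are at most $B$.

Let $L_0$ be the list of the $u_{ij}$. Form $L_{t+1}$ from $L_t$ by appending, for all entries $u\in\mathcal H_j$ and $u'\in\mathcal H_{j'}$:

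- $-u$, $u/2$, and, if $j=j'$, $u+u'$;
- $\Pi_l(uu')$ for $1\le l\le m$;
- for each $0<i<j$, unit vectors $a\in\mathcal H_i$ and $b\in\mathcal H_{j-i}$ that maximize $\mathbf E[uab]$.

The last operation is a singular vector computation, and each operation takes time $n^{O(m)}$. The length of $L_t$ and the norms of its entries are bounded in terms of $B$, $m$ and $t$.

Let $\Psi_T(x)$ be the vector of all products of two factors: a monomial of degree at most $T$ in the entries of $L_T$, and a Hermite polynomial $h_\beta(x)$ of degree at most $m$. We prove the next lemma in Section 4.2.

**Lemma 4.2.** *There is $T=T(d,\epsilon,B)$ with the following property. For every $n$, every $g$ of complexity $B$, and every degree-$d$ PTF $f$, some vector $c$ with $|c|\le T$ satisfies*
$$\|f-c\cdot\Psi_T\|_2^2\le\psi\big(\min\{1,\|f-g\|_2^2\}\big)+\delta .$$

> **Algorithm** `Iterated-Chow`
>
> Start with $g=0$. Repeat the following $\lceil16/\kappa^3\rceil$ times, and then output $\mathrm{sign}(g)$.
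>
> 1. Take $T$ from Lemma 4.2 for the current bound on the complexity of $g$. Put $\Psi=\Psi_T$ and $\lambda=\delta/(3T^2)$.
> 2. Let $\Sigma=\mathbf E[\Psi\Psi^{\mathsf T}]$. Compute $S$ with $\Sigma+\lambda I\preceq S\preceq\Sigma+3\lambda I$, and put $\Phi=S^{-1/2}\Psi$.
> 3. Let $b=\mathbf E[f\Phi]$. Compute $\hat b$ with $|\hat b|\le1$ and $|\hat b-b|^2\le C_1\epsilon$.
> 4. Replace $g$ by $\hat b\cdot\Phi$.

*Proof of Theorem 1.3.* Below, $C$ denotes quantities that depend only on $d$ and $\epsilon$.

*Implementation.* The new $g$ equals $c\cdot\Psi$ for a vector with $|c|\le\lambda^{-1/2}$. Grouping its terms by their monomial in $L_T$ shows that its complexity is bounded in terms of $d,\epsilon,B$. By induction, all values of $B$ and $T$ are at most $C$, and $\Psi$ has dimension $Cn^{O(m)}$.

The entries of $\Psi\Psi^{\mathsf T}$ have variance at most $C$, by hypercontractivity. So Step 2 can be done with $Cn^{O(m)}$ Gaussian points that the algorithm generates itself.

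In Step 3, we have $\mathbf E[\Phi\Phi^{\mathsf T}]\preceq I$, and hence $|b|\le1$. Since $\Phi$ depends on the corrupted sample, we need a union bound. Round the numbers that define $\Phi$ to get $\tilde\Phi$ with $\mathbf E|\tilde\Phi-\Phi|^2\le\epsilon$. There are at most $\exp(Cn^{O(m)})$ possible rounded maps, and each has second moment matrix $\preceq4I$. With high probability, one clean sample of size $Cn^{O(m)}$ has the property of Fact 4.1 for all the vectors $f\tilde\Phi$ at once. Apply Fact 4.1 to the points $y\tilde\Phi(x)$, and project the result onto the unit ball.

*Correctness.* Since $\mathbf E[\Phi\Phi^{\mathsf T}]\preceq I$,
$$\|f-\hat b\cdot\Phi\|_2^2\le1-2\hat b\cdot b+|\hat b|^2=1-|b|^2+|\hat b-b|^2 .$$
For every $c$ we have $|b|^2\ge2c\cdot\mathbf E[f\Psi]-c^{\mathsf T}Sc$, and so
$$1-|b|^2\le\|f-c\cdot\Psi\|_2^2+3\lambda|c|^2 .$$
By Lemma 4.2, a round that starts with loss $e=\|f-g\|_2^2\le1$ ends with loss at most $\psi(e)+3\delta$. If $e\ge\kappa$, this is at most $e-\kappa^3/16$. If $e\le\kappa$, it is at most $\kappa$. The initial loss is $1$, so at the end
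$$\Pr[\mathrm{sign}(g)\ne f]\le\|f-g\|_2^2\le\kappa=O(\epsilon^{1/3}).\qquad∎$$

### 4.2 Proof of Lemma 4.2

Suppose that for every $T$ there is a counterexample $g_T$, $f_T=\mathrm{sign}(p_T)$, with $\|p_T\|_2=1$. All limits in $T$ are taken along a fixed nonprincipal ultrafilter.

Let $\mathscr H_j$ be the Hilbert space of bounded sequences $u=(u_T)$ with $u_T\in\mathcal H_j$. Its inner product is $\lim\mathbf E[u_Tu_T']$, and sequences at distance zero are identified. By hypercontractivity, products and the projections $\Pi_l$ are well defined and continuous in bounded degrees.

Call $u\in\mathscr H_j$ *primitive of grade $j$* if $\langle u,ab\rangle=0$ for all $0<i<j$, $a\in\mathscr H_i$ and $b\in\mathscr H_{j-i}$. We use the following form of the regularity lemma. Its second part is the fourth moment theorem [NP05, PT05].

**Fact 4.3** ([Jon26, Theorem 3.5]). *Every element of $\mathscr H_j$ is a limit of polynomials of graded degree at most $j$ in primitive elements. If $q$ is a finite orthonormal family of primitive elements, then $q_T$ converges in distribution to a standard Gaussian vector $Z$.*

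All moments of $q_T$ are bounded. Hence $\lim\mathbf E[F(q_T)]=\mathbf E[F(Z)]$ whenever $F$ is almost everywhere continuous and has polynomial growth.

Each position in the lists $L_t$ defines an element of some $\mathscr H_j$, which we call a *term*. Let $\mathscr A_j$ be the closure of the terms in $\mathscr H_j$. By the first list operation, it is a linear subspace. By the second, $\Pi_l(\mathscr A_i\mathscr A_j)\subseteq\mathscr A_l$ for $1\le i,j,l\le m$.

**Claim 4.4.** *Every element of $\mathscr A_j$ is a limit of polynomials in primitive elements of $\mathscr A_1,\dots,\mathscr A_j$.*

*Proof.* We use induction on $j$. Let $\mathscr D\subseteq\mathscr A_j$ be the closed span of the elements $\Pi_j(ab)$ with $a\in\mathscr A_i$, $b\in\mathscr A_{j-i}$ and $0<i<j$. Since $\Pi_j(ab)=ab-\sum_{l<j}\Pi_l(ab)$, the claim holds on $\mathscr D$ by induction.

It remains to show that every $u\in\mathscr A_j$ orthogonal to $\mathscr D$ is primitive. Fix $i$, and let $\nu(u)$ be the supremum of $\langle u,ab\rangle$ over unit $a\in\mathscr H_i$ and $b\in\mathscr H_{j-i}$. This is a continuous seminorm. For a term $u'$, the third list operation shows that the supremum is attained by terms $a,b$. Thus
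$$\nu(u')=\langle u'-u,ab\rangle\le3^{j/2}\|u'-u\| .$$
Letting $u'\to u$ gives $\nu(u)=0$. ∎

Fix a small $\eta>0$, and write $o(1)$ for quantities that vanish as $\eta\to0$. Put $e=\min\{1,\lim\|f_T-g_T\|_2^2\}$.

The sequence $(g_T)$ is a polynomial in terms. By Claim 4.4, it is within $\eta$ of a polynomial $G(q)$, where $q$ is a finite orthonormal family of primitive elements of the $\mathscr A_j$. By Fact 4.3, we can extend $q$ to a finite orthonormal family $(q,q')$ of primitive elements so that $(p_T)$ is within $\eta$ of $P(q,q')$. Here $P$ is a nonzero polynomial of graded degree at most $d$.

Let $f^*=\mathrm{sign}(P)$. If $f_T\ne f^*(q_T,q_T')$, then either $|p_T|\le\sqrt\eta$ or $|p_T-P(q_T,q_T')|>\sqrt\eta$. By the Carbery–Wright and Markov inequalities, the limiting probability of this is $o(1)$. Passing to the Gaussian limit $(Z,Z')$ gives
$$\|f^*(Z,Z')-G(Z)\|_2^2\le\lim\|f_T-g_T\|_2^2+o(1).$$
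So the conditional variance $v(Z)=\mathbf{Var}[f^*\mid Z]$ satisfies $\mathbf E[v(Z)]\le e+o(1)$.

For each $Z$, project $f^*(Z,\cdot)$ onto graded degree at most $m$. This gives a finite sum $G'=\sum_\beta c_\beta(Z)h_\beta(Z')$. By Proposition 3.1 and concavity,
$$\|f^*-G'\|_2^2\le\mathbf E[\psi(v(Z))]\le\psi(e)+o(1).$$
Polynomials are dense in Gaussian $L_2$, so at a further cost of $o(1)$ we may take the $c_\beta$ to be polynomials.

Now substitute $(q_T,q_T')$ for $(Z,Z')$, and replace each element of $q$ by a sufficiently close term. Each $h_\beta(q_T')$ is a polynomial in $x$ of degree at most $m$ and bounded norm. So for all large $T$, the result has the form $c_T\cdot\Psi_T$ with $|c_T|$ bounded, and
$$\lim\|f_T-c_T\cdot\Psi_T\|_2^2\le\psi(e)+o(1).$$
For small $\eta$, this contradicts the choice of the counterexamples. ∎

## 5 Lower Bound under Tame Distributions

In this section we prove Theorem 1.5. Fix an integer $A\ge11$ with $A\ln2\ge4t(15\ln(3A)+1)$. Let $b=\lfloor d/8\rfloor$, so that $8b\le d\le15b$. Let $\ell$ be sufficiently large in terms of $d$ and $t$, and put
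$$r=Ab\ell,\qquad\epsilon=e^{-b\ell/(2A)} .$$

Split the coordinates of $z\in\{\pm1\}^r$ into $b$ blocks of size $A\ell$. Let $\varphi(z)\in\{\pm1\}^n$ list the nonconstant multilinear monomials of degree at most $\ell$ that lie within one block. Then $A^\ell\le n\le(3A)^\ell$.

Every multilinear monomial of degree at most $b\ell$ in $z$ is a product of at most $2b$ distinct coordinates of $\varphi(z)$. Indeed, a block that contributes $j$ variables needs $\lceil j/\ell\rceil$ coordinates.

Put $\sigma=n^{-3}$ and $\eta=n^{-5}$. Let $G\sim N(0,I_n)$, let $\rho$ be uniform on $[1,2]$, and let $z$ be uniform, all independent. Define $D$ as the law of
$$X=\begin{cases}\sqrt{n\rho}\;G&\text{with probability }1-\eta\quad(\text{the bulk}),\\ \varphi(z)+\sigma G&\text{with probability }\eta\quad(\text{the core}).\end{cases}$$

**Lemma 5.1.** *The distribution $D$ is $(d,C_d)$-tame.*

*Proof.* Let $\|\cdot\|_*$ be the $L_2$ norm under the bulk, and let $p$ have degree at most $d$ with $\|p\|_*=1$.

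For any $q$ of degree at most $d$, put $V_q(\rho)=\mathbf E[q(\sqrt{n\rho}\,G)^2]$. By the symmetry of $G$, this is a polynomial of degree at most $d$ in $\rho$. It is nonnegative on $[0,2]$, and $\int_1^2V_q=\|q\|_*^2$. Equivalence of norms on univariate polynomials gives
$$V_q\le C_d\|q\|_*^2\quad\text{on }[0,2].\tag{3}$$

*The bulk.* Given $\rho$, the variable $p(X)$ is a polynomial in $G$ of norm $V_p(\rho)^{1/2}\le C_d$. This gives the tail bound. Carbery–Wright on $[1,2]$ gives $\Pr[V_p(\rho)\le u]\le C_du^{1/d}$, and hence $\mathbf E[V_p(\rho)^{-1/(2d)}]\le C_d$. Carbery–Wright in $G$ now gives
$$\Pr[|p(X)|\le s]\le C_ds^{1/d}\,\mathbf E[V_p(\rho)^{-1/(2d)}]\le C_ds^{1/d}.$$

*The core.* Fix $a\in\{\pm1\}^n$, and put $q(x)=p(a+x)$ and $p_a(G)=q(\sigma G)$. Since $|a|=\sqrt n$, Fact 1.1(2) shows that $\partial_a$ has operator norm at most $\sqrt d$ for $\|\cdot\|_*$. Taylor's formula, applied to translation by $a$ and by $-a$, gives $e^{-\sqrt d}\le\|q\|_*\le e^{\sqrt d}$. By (3),
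$$\|p_a\|_2^2=V_q(\sigma^2/n)\le C_d ,$$
which gives the tail bound.

For a lower bound on $\|p_a\|_2$, expand $p_a$ in the Hermite basis. There are at most $(n+1)^d$ basis elements, and each has $\|h_\beta(\lambda G)\|_2\le C_d\lambda^d$ for $\lambda\ge1$. Taking $\lambda=\sqrt{n\rho}/\sigma$ gives $\|q\|_*\le C_dn^{4.5d}\|p_a\|_2$. Hence $\|p_a\|_2\ge n^{-5d}$. The core therefore contributes at most
$$\eta\cdot C_d(sn^{5d})^{1/d}=C_ds^{1/d}$$
to $\Pr_D[|p|\le s]$.

Finally, $1/2\le\mathbf E_D[p^2]\le C_d$, so normalizing under $D$ changes only the constants. ∎

Next we realize the parities $\chi_S(z)=\prod_{i\in S}z_i$ on the core.

**Lemma 5.2.** *For every $S\subseteq[r]$ there is a degree-$d$ PTF $f_S$ with*
$$\Pr[f_S(X)\ne\chi_S(z)\mid\text{core}]\le2\epsilon+2^{-n},\qquad\Pr[f_S(X)\ne-1\mid\text{bulk}]\le2^{-n}.$$

*Proof.* Let $s=\sum_{i\in S}z_i$. Consider $\prod_j(s-j)$, over the integers $j$ with $|j|<b\ell$ and $j\not\equiv|S|\pmod2$. There are $J\le b\ell$ factors. Up to an overall sign, the product has the sign of $\chi_S$ whenever $|s|\le b\ell$. By Hoeffding's inequality, $|s|>b\ell$ has probability at most $2e^{-(b\ell)^2/(2r)}=2\epsilon$.

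The numbers $|s-j|$ are odd, and each value occurs at most twice. So the product has absolute value at least $J!/2^J\ge(J/2e)^J$. Its coefficients in $z$ have $\ell_1$-norm at most $(2r)^J$. Rescaling gives a multilinear $P_S$ of degree at most $b\ell$ that has the sign of $\chi_S$ when $|s|\le b\ell$, and has $|P_S|\ge1$ on the cube. Its coefficients have $\ell_1$-norm at most
$$(4er/J)^J\le(4eA)^{b\ell}\le n^{2b}.$$

Write each monomial of $P_S$ as $\prod_{i\in I}\varphi_i(z)$ with $|I|\le2b$. With $e_i=x_i^2-1$, we have
$$\prod_{i\in I}\mathrm{sign}(x_i)=\prod_{i\in I}x_i\cdot\prod_{i\in I}(1+e_i)^{-1/2}.$$
Replace the last product by its Taylor polynomial of total degree $2b-1$ in the $e_i$. The result has degree at most $6b$ in $x$. If all $|e_i|\le n^{-2}$, its error is at most $C_dn^{-4b}$.

Substituting these polynomials for the monomials of $P_S$ gives $Q_S(x)$, of degree at most $6b$ and coefficient $\ell_1$-norm at most $C_dn^{2b}$. Define the degree-$8b$ PTF
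$$f_S(x)=\mathrm{sign}\Big(Q_S(x)-n^{2b+1}\sum_{i=1}^n(x_i^2-1)^{4b}\Big).$$

On the core, all $|G_i|\le n/3$ except with probability at most $2^{-n}$. In that case $\mathrm{sign}(X_i)=\varphi_i(z)$ and $|e_i|\le n^{-2}$. The argument of the sign then differs from $P_S(z)$ by at most $C_dn^{-2b}+n^{2-6b}<1$. Thus $f_S(X)=\mathrm{sign}(P_S(z))$.

On the bulk, $Y=\max_i|X_i|$ is at least $2$ except with probability at most $2^{-n}$. In that case the subtracted term is at least $n^{2b+1}(3/4)^{4b}Y^{8b}$, while $|Q_S(X)|\le C_dn^{2b}Y^{6b}$. Thus $f_S(X)=-1$. ∎

*Proof of Theorem 1.5.* Under $\mathcal D_S$, label the bulk by $-1$ and the core by $\chi_S(z)$. By Lemma 5.2, this is $f_S$ with label noise of rate at most $2\eta\epsilon+2^{-n}\le\epsilon$. Under $\mathcal D_0$, label the core by independent uniform signs instead.

The $2^r$ parities are orthonormal, so Lemma 2.1 applies with
$$\phi_q(z)=\tfrac12\,\mathbf E_G\big[q(\varphi(z)+\sigma G,1)-q(\varphi(z)+\sigma G,-1)\big].$$
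Let $N=(n^d/\epsilon)^t$. Then $\ln N\le b\ell t(15\ln(3A)+1)$, so $N^4\le2^r$ by the choice of $A$. Take $Q=N$ and $\tau=1/N$.

For some $S$, with probability at least $2/3$, the output disagrees with $\chi_S$ on at least a $(1-1/N)/2$ fraction of the core. By Lemma 5.2, its error against $f_S$ is then at least
$$\eta/4\ \ge\ (3A)^{-6\ell}\ =\ \epsilon^{12A\ln(3A)/b}\ \ge\ \epsilon^{c_t/d},\qquad\text{where }c_t=180A\ln(3A).$$
Letting $\ell\to\infty$ makes $\epsilon$ arbitrarily small. ∎
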